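\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Game of Ages: A Short Proof of\\ Convergence for Long Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nodes that share a collision channel and trade age of information against transmission cost. Saurav and Vaze proposed a local rule by which each node revises its transmission probability after every frame. Their main theorem says that, for long frames and standard decreasing learning rates, the rule converges almost surely to a unique fixed point, identified with the Nash equilibrium of a virtual game. We give a short proof that compares the upper and lower limits of the iterates, using the fact that a slot contains at most one success. The contraction condition in the original proof is not needed. The argument covers the infinite-frame limit in which that proof works. It also covers every finite frame length above a threshold that depends on the network, and the fixed point then tends to the Nash equilibrium as the frames lengthen.
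\end{abstract}

\section{Introduction}

Suppose that many IoT devices report to one monitor over a shared channel, with no scheduler to keep them apart. The freshness of a device's reports is measured by its age of information (AoI) \cite{kaul}, the time since its latest delivered update was generated. Frequent transmission is the only way to keep the age low, but it costs energy and destroys the packets of other devices. Game-theoretic treatments of this conflict include \cite{sv,gopal,badia}.

Saurav and Vaze \cite{sv} gave a learning algorithm for this setting in which a node uses only its own average age and average cost over the latest frame of $m$ slots.\footnote{All comparisons and numbering refer to the arXiv paper \cite{sv}. We have not consulted the journal version \cite{svj}.} Their main theorem is that, for large $m$, the transmission probabilities converge almost surely to a unique fixed point, which corresponds to the Nash equilibrium (NE) of a \emph{virtual} game.

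Their proof has the same outline as the analysis of backoff protocols by Lee et al.\ \cite{lee}. An ergodic theorem is used to let $m\to\infty$, and a general existence theorem supplies a NE. A Jacobian estimate then shows that best response is a contraction under a condition on the parameters \cite[eq.~(8)]{sv}, and a further lemma tunes the parameters to meet it. Finally, a stochastic subgradient theorem shows that each node approaches its best response. That theorem is applied with the other nodes held fixed, whereas in the algorithm all nodes move at once.

The {\bf main result} of this paper is a direct proof of the convergence theorem, under the learning rates of \cite{sv}, with all nodes updating together and without the contraction condition. It holds in the limit $m=\infty$ analyzed in \cite{sv}, and for every finite $m$ above a threshold depending on the number of nodes and their parameters. As in \cite{sv}, short frames are not treated.

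The proof has two steps. Let $\bu$ and $\bw$ be the coordinatewise upper and lower limits of the transmission probabilities. $(i)$ The mean update cannot move any coordinate of $\bu$ down, or any coordinate of $\bw$ up. $(ii)$ Any two vectors with these properties satisfy $\bu\le\bw$, because an extra transmission destroys at most one success. Hence $\bu=\bw$, and existence, uniqueness and convergence follow together. A moment estimate for a single frame handles finite $m$. Beyond elementary probability, we use only that an $L^2$-bounded martingale converges almost surely.

The scheme of pairing upper and lower limits with a comparison principle is borrowed from Barles and Souganidis \cite{bs}. Monotonicity is also an established route to convergence in supermodular games \cite{mr} and in stochastic approximation \cite{tsitsiklis,bf}, and step $(i)$ is an elementary argument of that kind. Step $(ii)$ is the part specific to this problem. It can be read as a probabilistic bound on the column sums of a Jacobian, where \cite{sv} bounds row sums. Su and van der Schaar \cite{su} used column sums to obtain a sufficient condition for convergence of a different random access rule.

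\section{System Model}

The model is that of \cite{sv}. Each of $N$ nodes has a fresh packet in every slot, and node $\ell$ pays $c_\ell>0$ per transmission. A node \emph{succeeds} in a slot if it is the only one to transmit. Its age then becomes $0$, and otherwise its age grows by $1$. When the nodes transmit independently with probabilities $\bP=(p_1,\dots,p_N)$, node $\ell$ succeeds with probability
\[
\nu_\ell(\bP)=p_\ell\prod_{k\ne\ell}(1-p_k).
\]
Inequalities and limits of vectors are coordinatewise, and $x^+=\max\{x,0\}$.

\section{The Learning Algorithm}

Slots are grouped into frames of length $m$. In frame $t$, node $\ell$ transmits with probability $p_\ell(t)$, independently across slots and nodes. Let $C_\ell^{av}(t)$ and $\Delta_\ell^{av}(t)$ be its cost and its age averaged over the frame, with the age restarted from $0$ when the frame begins. The node has parameters $\rho_{\ell1},\rho_{\ell2}>0$ and a floor $p_\ell^{min}\in(0,1)$. Put
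\[
\alpha_\ell=c_\ell\rho_{\ell1},\qquad \beta_\ell=e^{-\rho_{\ell2}},\qquad \beta=\max_\ell\beta_\ell<1.
\]
Starting from any $\bP(1)\in(0,1)^N$, the algorithm of \cite{sv} sets
\begin{equation}\label{eq:algo}
p_\ell(t+1)=\max\{p_\ell^{min},\,p_\ell(t)+\kappa(t)(X_\ell(t)-p_\ell(t))\},
\end{equation}
where
\[
X_\ell(t)=e^{-\rho_{\ell1}C_\ell^{av}(t)}-\frac{\beta_\ell}{1+\Delta_\ell^{av}(t)}\in[-1,1].
\]
As in \cite[Theorem~6]{sv}, the deterministic learning rates satisfy
\begin{equation}\label{eq:rates}
\kappa(t)\in(0,1],\qquad \sum_t\kappa(t)=\infty,\qquad \sum_t\kappa(t)^2<\infty.
\end{equation}
For $t\ge2$, the vector $\bP(t)$ lies in $K=\prod_\ell[p_\ell^{min},1]$.

Given the earlier frames, $X_\ell(t)-p_\ell(t)$ has mean $g_\ell^{(m)}(\bP(t))$, where the \emph{drift} is
\begin{equation}\label{eq:drift}
g^{(m)}_\ell(\bP)=A_\ell(p_\ell)-p_\ell-\beta_\ell\,\psi(\nu_\ell(\bP)).
\end{equation}
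Here $A_\ell(x)=\bbE\, e^{-\alpha_\ell S/m}$ with $S\sim\mathrm{Binomial}(m,x)$, and $\psi(\nu)$ is the mean of $1/(1+\Delta^{av})$ for a frame whose slots are independent successes with probability $\nu$. Both functions depend on $m$. We write $g_\ell$ when $m$ is fixed.

The analysis in \cite{sv} lets $m\to\infty$ before $t\to\infty$. We include this as the case $m=\infty$, by which we mean \eqref{eq:algo} with any adapted $X_\ell(t)\in[-1,1]$ whose drift is \eqref{eq:drift} with
\[
A_\ell(x)=e^{-\alpha_\ell x},\qquad \psi(\nu)=\nu.
\]
This covers both the deterministic recursion \cite[eq.~(5)]{sv} and its noisy form \cite[eqs.~(11), (13)]{sv}.

A \emph{fixed point} is a vector $\bP\in K$ such that, for all $\ell$,
\begin{equation}\label{eq:fixed}
p_\ell=\max\{p_\ell^{min},\,p_\ell+g_\ell(\bP)\}.
\end{equation}
Multiplying $g_\ell$ by a positive learning rate does not change this condition. The following statements correspond to Theorems 1--3 of \cite{sv}.

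\begin{theorem}\label{thm:main}
Assume \eqref{eq:rates}. There is a finite $m_0$, depending only on $N$ and the node parameters, such that for $m_0\le m\le\infty$ the algorithm has exactly one fixed point $\bP^{(m)}$, and $\bP(t)\to\bP^{(m)}$ almost surely.
\end{theorem}

The virtual game $\cG$ of \cite{sv} gives node $\ell$ the action set $[p_\ell^{min},1]$ and the utility
\[
U_\ell(\bP)=1+\frac{1-e^{-\alpha_\ell p_\ell}}{\alpha_\ell}-\frac{p_\ell^2}{2}\Big(1+\beta_\ell\prod_{k\ne\ell}(1-p_k)\Big).
\]

\begin{theorem}\label{thm:NE}
The vector $\bP^{(\infty)}$ is the unique NE of $\cG$, and $\bP^{(m)}\to\bP^{(\infty)}$ as $m\to\infty$.
\end{theorem}

The price of anarchy ($PoA$) is the maximum of $\sum_\ell U_\ell$ over $K$, divided by its value at the NE.

\begin{theorem}\label{thm:PoA}
If $N\ge2$ and $p_\ell^{min}\ge a>0$ for all $\ell$, then
\[
1\le PoA\le\frac{1}{1-(1-a)^{N-1}}.
\]
In particular, $PoA\to1$ as $N\to\infty$ with $a$ fixed.
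\end{theorem}

\subsection{Subsolutions and Supersolutions}

For every $m$, the function $A_\ell$ is continuous and decreasing, with $A_\ell(1)<1$. The function $\psi$ is continuous and nonnegative, and it is nondecreasing because additional successes can only lower the age. Therefore:

\smallskip
\noindent(M) \emph{$g_\ell$ is continuous, decreasing in $p_\ell$, nondecreasing in every other coordinate, and negative when $p_\ell=1$.}
\smallskip

We split \eqref{eq:fixed} into two one-sided conditions.

\begin{definition}
A vector $\bu\in K$ is a \emph{subsolution} if $g_\ell(\bu)\ge0$ for every $\ell$ with $u_\ell>p_\ell^{min}$. A vector $\bw\in K$ is a \emph{supersolution} if $g_\ell(\bw)\le0$ for every $\ell$.
\end{definition}

A vector is a fixed point exactly when it is both. The frame length enters only through the next lemma, proved in Appendix~\ref{app:frame}. For $m=\infty$, inequality \eqref{eq:slope} is immediate with $\theta=\beta$.

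\begin{lemma}\label{lem:frame}
There are $\theta<1$ and $m_0<\infty$ such that, for $m_0\le m\le\infty$, every subsolution $\bu$ satisfies
\begin{equation}\label{eq:slope}
\beta_\ell\big(\psi(y)-\psi(\nu_\ell(\bu))\big)\le\theta\,\big(y-\nu_\ell(\bu)\big)^+
\end{equation}
for all $\ell$ and $y\in[0,1]$. Moreover, $g_\ell^{(m)}(\bu)-g_\ell^{(\infty)}(\bu)\to0$ as $m\to\infty$, uniformly over the subsolutions $\bu$ for frame length $m$.
\end{lemma}

\subsection{The Comparison Principle}

\begin{lemma}\label{lem:compare}
Let $m_0\le m\le\infty$. If $\bu$ is a subsolution and $\bw$ is a supersolution, then $\bu\le\bw$.
\end{lemma}

\begin{IEEEproof}
Let $D=\{\ell:u_\ell>w_\ell\}$ and $d=\sum_{\ell\in D}(u_\ell-w_\ell)$. Take independent uniform variables $Y_1,\dots,Y_N$ on $[0,1]$, and run one slot in two ways: node $k$ transmits under $\bu$ if $Y_k\le u_k$, and under $\bw$ if $Y_k\le w_k$. For $\ell\in D$, let $E_\ell$ be the event that $\ell$ succeeds under $\bw$ but not under $\bu$.

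If $\ell\in D$, then $u_\ell>p_\ell^{min}$, so $g_\ell(\bu)\ge0\ge g_\ell(\bw)$. Since $A_\ell$ is decreasing, \eqref{eq:drift} and \eqref{eq:slope} give
\begin{equation}\label{eq:gap}
u_\ell-w_\ell\le\beta_\ell\big(\psi(\nu_\ell(\bw))-\psi(\nu_\ell(\bu))\big)\le\theta\,\bbP(E_\ell).
\end{equation}
The events $E_\ell$ are disjoint, because at most one node succeeds under $\bw$. On $E_\ell$, node $\ell$ still transmits under $\bu$, so it collides with a node that was silent under $\bw$. Thus $w_k<Y_k\le u_k$ for some $k\in D$, an event of probability at most $d$. Summing \eqref{eq:gap} over $D$ yields $d\le\theta d$. Hence $D$ is empty.
\end{IEEEproof}

\subsection{Convergence of the Learning Algorithm}

The last ingredient, proved in Appendix~\ref{app:limits}, uses only (M), \eqref{eq:rates} and the boundedness of $X_\ell(t)$.

\begin{lemma}\label{lem:limits}
Almost surely, $\bu=\limsup_t\bP(t)$ is a subsolution and $\bw=\liminf_t\bP(t)$ is a supersolution.
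\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:compare} and~\ref{lem:limits}, almost surely $\limsup_t\bP(t)\le\liminf_t\bP(t)$. So $\bP(t)$ converges, and its limit is both a subsolution and a supersolution, that is, a fixed point. Any two fixed points are equal, by Lemma~\ref{lem:compare} applied in both orders.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:NE}]
We have $\partial U_\ell/\partial p_\ell=g_\ell^{(\infty)}$. By (M), this derivative decreases in $p_\ell$ and is negative at $p_\ell=1$. So $p_\ell$ is optimal for node $\ell$ exactly when \eqref{eq:fixed} holds for $m=\infty$, and $\bP^{(\infty)}$ is the only NE. The second part of Lemma~\ref{lem:frame} and continuity let us pass to the limit in \eqref{eq:fixed}. Every limit point of $\bP^{(m)}$ in the compact set $K$ is therefore a fixed point for $m=\infty$, and so equals $\bP^{(\infty)}$.
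\end{IEEEproof}

Theorem~\ref{thm:PoA} is proved in Appendix~\ref{app:PoA}.

\begin{remark}
The limit in Theorem~\ref{thm:NE} cannot be replaced by equality at finite $m$. Fix $m$ and $\alpha_\ell$, take small floors, and let $\beta\to0$. Then $p_\ell^{(m)}$ tends to the root of $A_\ell(x)=x$, and $p_\ell^{(\infty)}$ tends to the root of $e^{-\alpha_\ell x}=x$. These roots differ, since $A_\ell(x)>e^{-\alpha_\ell x}$ on $(0,1)$ by Jensen's inequality.
\end{remark}

\section{Conclusion}

For long frames and learning rates satisfying \eqref{eq:rates}, the algorithm of Saurav and Vaze converges for two reasons. A node's drift rises when the other nodes transmit more, and an extra transmission costs the other nodes at most one success in total. Neither best response dynamics nor a condition linking the node parameters to $N$ is required. Our threshold $m_0$ is crude, and we leave open whether Theorem~\ref{thm:main} holds for every frame length.

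\appendices

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

Let $m$ be finite. We show that $\nu_\ell$ is bounded below on subsolutions, and then estimate $\psi$ and $\psi'$ away from $0$.

\emph{Lower bound on $\nu_\ell$.} Convexity of the exponential gives $A_k(x)\le1-(1-e^{-\alpha_k})x$. Since $g_k(\bu)\ge0$ implies $u_k\le A_k(u_k)$, every subsolution satisfies
\[
u_k\le q_k:=\max\{p_k^{min},\,(2-e^{-\alpha_k})^{-1}\}<1.
\]
Hence $\nu_\ell(\bu)\ge\nu_0:=\min_j p_j^{min}\prod_{k\ne j}(1-q_k)>0$, and $\nu_0$ does not depend on $m$.

\emph{Value of $\psi$.} Consider one frame with success probability $\nu\in(0,1]$. Let $\Delta_i$ be the age in slot $i$, and put $f=1/(1+\Delta^{av})$ and $Z_i=1-\nu(1+\Delta_i)$. Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $\nu$, so that $\bbE G=1/\nu$ and $\bbE G^2\le2/\nu^2$. As $1+\Delta_i$ is stochastically at most $G$, we have $\bbE Z_i^2\le3$. The age recursion gives
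\[
\bbE[Z_{i+1}\mid\Delta_1,\dots,\Delta_i]=(1-\nu)Z_i,
\]
so $\bbE[Z_iZ_j]\le3(1-\nu)^{|i-j|}$. Since $f-\nu=\frac fm\sum_iZ_i$ and $0<f\le1$, summing the geometric series gives
\begin{equation}\label{eq:L2}
\bbE(f-\nu)^2\le\frac{6}{m\nu}.
\end{equation}
Thus $|\psi(\nu)-\nu|\le\sqrt{6/(m\nu_0)}$ on $[\nu_0,1]$. Also
\[
|A_\ell(x)-e^{-\alpha_\ell x}|\le\alpha_\ell\,\bbE|S/m-x|\le\alpha_\ell/\sqrt m.
\]
These two bounds prove the second assertion of the lemma.

\emph{Slope of $\psi$.} Let $f_i^1$ and $f_i^0$ be the values of $f$ when slot $i$ is forced to be a success and a failure, respectively. The mean of $f$ is affine in the success probability of each slot, so the chain rule gives the Margulis--Russo formula
\[
\psi'(\nu)=\sum_{i=1}^m\bbE[f_i^1-f_i^0].
\]
Let $L_i$ and $R_i$ be the distances from slot $i$ to the nearest successes strictly before and after it, counting slots $0$ and $m+1$ as successes. They are independent, and each is stochastically at most $G$. Deleting a success in slot $i$ raises $R_i$ ages by $L_i$ each. Therefore
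\[
m(f_i^1-f_i^0)=L_iR_i\,f_i^1f_i^0\le L_iR_i\big(\nu^2+2|f_i^1-\nu|\big),
\]
where we used $f_i^0\le f_i^1\le1$. The law of $f_i^1$ is that of $f$ conditioned on an event of probability $\nu$, so \eqref{eq:L2} gives $\bbE(f_i^1-\nu)^2\le6/(m\nu^2)$. By the Cauchy--Schwarz inequality,
\[
\psi'(\nu)\le1+2\cdot\frac{2}{\nu^2}\cdot\frac{\sqrt6}{\nu\sqrt m}\le1+\frac{10}{\nu^3\sqrt m}.
\]
Take $\theta=(1+\beta)/2$ and $m_0=\lceil400(1-\beta)^{-2}\nu_0^{-6}\rceil$. For $m\ge m_0$ we get $\beta_\ell\psi'\le\theta$ on $[\nu_0,1]$, which proves \eqref{eq:slope} for $y\ge\nu_\ell(\bu)$. For smaller $y$, the left side of \eqref{eq:slope} is at most $0$. Since $\theta\ge\beta$, the same $\theta$ serves for $m=\infty$.

\section{Proof of Lemma~\ref{lem:limits}}\label{app:limits}

Fix $\ell$. The variables $\xi(t)=X_\ell(t)-p_\ell(t)-g_\ell(\bP(t))$ are martingale differences bounded by $2$. By \eqref{eq:rates}, the partial sums of $\sum_t\kappa(t)\xi(t)$ are bounded in $L^2$, so the series converges almost surely. Fix a sample path on which it does. Then
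\[
\eta(s):=\sup_{t\ge s}\Big|\sum_{r=s}^{t-1}\kappa(r)\xi(r)\Big|\to0\quad\text{as }s\to\infty.
\]
Note also that $|p_\ell(t+1)-p_\ell(t)|\le2\kappa(t)\to0$ for $t\ge2$.

Suppose that $u_\ell>p_\ell^{min}$ and $g_\ell(\bu)<0$. We have $p_k(t)\le u_k+o(1)$ for every $k$. So by (M) there are $z\in(p_\ell^{min},u_\ell)$ and $\delta>0$ such that $g_\ell(\bP(t))\le-\delta$ for all large $t$ with $p_\ell(t)>z$. If $s$ is large and $p_\ell$ stays above $z$ in frames $s,\dots,t$, then the floor in \eqref{eq:algo} is inactive, and
\[
p_\ell(t)\le p_\ell(s)+\eta(s)-\delta\sum_{r=s}^{t-1}\kappa(r).
\]
Since $\sum_r\kappa(r)=\infty$, every stay above $z$ ends. A stay that begins in a late frame $s$ has $p_\ell(s)\le z+2\kappa(s-1)$, and so never exceeds $z+2\kappa(s-1)+\eta(s)$. This bound tends to $z$, which gives $u_\ell\le z$, a contradiction.

Suppose next that $g_\ell(\bw)>0$. By (M), there are $z\in(w_\ell,1)$ and $\delta>0$ such that $g_\ell(\bP(t))\ge\delta$ for all large $t$ with $p_\ell(t)<z$. The floor can only raise $p_\ell$, so during a late stay below $z$,
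\[
p_\ell(t)\ge p_\ell(s)-\eta(s)+\delta\sum_{r=s}^{t-1}\kappa(r).
\]
Every such stay ends, and one that begins in a late frame $s$ never falls below $z-2\kappa(s-1)-\eta(s)$. Hence $w_\ell\ge z$, again a contradiction.

\section{Proof of Theorem~\ref{thm:PoA}}\label{app:PoA}

Put $\varepsilon=(1-a)^{N-1}$ and
\[
V_\ell(x)=1+\frac{1-e^{-\alpha_\ell x}}{\alpha_\ell}-\frac{x^2}{2},
\]
and let $H_\ell\ge1/2$ be the maximum of $V_\ell$ on $[p_\ell^{min},1]$. Throughout $K$,
\[
V_\ell(p_\ell)-\varepsilon/2\le U_\ell(\bP)\le H_\ell.
\]
Node $\ell$ can always play a maximizer of $V_\ell$, so its utility at the NE is at least $H_\ell-\varepsilon/2\ge(1-\varepsilon)H_\ell$. The total utility is thus at least $(1-\varepsilon)\sum_\ell H_\ell$ at the NE, and at most $\sum_\ell H_\ell$ everywhere on $K$. This gives $1\le PoA\le1/(1-\varepsilon)$.

\end{document}
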